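# Optimal Change-point Identification in High-dimensional Longitudinal Data with Latent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately mean change-points can be located when $p$-dimensional measurements are taken at $T$ times on $n$ subjects from $G\ge2$ unobserved groups. We assume that the change-points are a fixed fraction of $T$ apart, and that the errors are sub-Gaussian and independent beyond a small multiple of $T$ lags. For all $n$, $p$ and $G$, we determine up to constants the signal needed for any accuracy finer than a small multiple of $T$, including exact identification. The lower bound holds for Gaussian white noise. It is attained by an exhaustive search that knows neither $G$ nor the covariance. For $G\le n\le p$, a polynomial-time procedure attains the same formula with $G\log G$ replaced by $G^2$. For $G^2\le n\le p$, polynomial estimators cannot avoid this loss, up to a power of their degree.

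## 1. Introduction

Subjects in a neuroimaging experiment receive the same stimuli but need not respond in the same way. Pooling subjects who respond alike reduces noise, while pooling subjects with opposite responses removes the signal. Zhong and Li (2016) describe this situation by the mixture model
$$X_{it}=\mu_{g_it}+\varepsilon_{it}\in\mathbb R^p,\qquad i=1,\dots,n,\quad t=1,\dots,T.\tag{1.1}$$
The labels $g_i\in\{1,\dots,G\}$ are unobserved, and each group has its own piecewise constant mean. They prove a rate of convergence for a change-point estimator when $G=1$, and study $G>1$ by simulation; see also the journal version, Zhong, Li and Kokoszka (2021). The expectation of their statistic involves only the population average of the group means, so it does not register changes that cancel.

This article asks how much signal any procedure needs to locate the change-points of (1.1) with error less than $h$. Let $\delta^2$ be the average squared jump per subject and $\sigma$ the noise level. Put $\mathcal E=nT\delta^2/\sigma^2$ and $N=T/h$. Under the conditions of Section 2, and for $N$ larger than a constant, we show that the critical order of $\mathcal E$ is
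$$\Psi=N+\min\Big\{\sqrt{npN},\ \sqrt{Gp(N+n\log G)}+n\log\Big(1+\sqrt{G(N+Gp)/n}\Big)\Big\}.\tag{1.2}$$

Common breaks in panels have been studied by Bai (2010) and by Bhattacharjee, Banerjee and Michailidis (2019). The rate of Wang and Shao (2023), applied to the stacked $np$-vector, corresponds to the term $\sqrt{npN}$ and makes no use of groups. Verzelen et al. (2023) give the optimal univariate rate, which corresponds to the term $N$. Okui and Wang (2021) and Tang, Zhuang and Zhou (2026) prove consistency with a fixed number of latent groups. Closest to our question, Reale, Price and Robertson (2027) determine the cost of an unknown sparse support in dating a break. In clustering, thresholds of order $\sqrt{npG\log G}$ were found by Banks et al. (2018) and by Even, Giraud and Verzelen (2024).

The present problem differs from these in three respects. First, the unknown structure is shared among subjects, so the likelihood does not split into independent blocks as it does for a sparse jump. Second, the impossibility of clustering does not settle it, because change-points can still be located below the clustering threshold. We have to bound the information that remains there, in a range where the data are easily distinguished from noise. Finally, we assume neither separation nor balance of the groups. The last term of (1.2) is attained by giving each subject a list of possible groups instead of an estimated label.

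Section 2 presents the lower bound and Section 3 a procedure that attains it. Section 4 concerns computation, and Section 5 discusses limitations. All theorems are proved in the Appendix.

## 2. Lower Bound for Change-point Identification

### 2.1. Model and Conditions

We treat the labels as unknown parameters. If they are random and independent of the errors, our upper bounds apply conditionally on them. Let $X_t$ and $\varepsilon_t$ be the $n\times p$ matrices with rows $X_{it}$ and $\varepsilon_{it}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm.

The jump $\Delta_t=\mathrm EX_{t+1}-\mathrm EX_t$ has at most $G$ distinct rows, some of which may vanish. The change-points are $\mathbb S=\{t:\Delta_t\ne0\}=\{\tau_1<\dots<\tau_q\}$. Set $\tau_0=0$ and $\tau_{q+1}=T$. Fix $\kappa\in(0,1/4]$ and let $\ell=\lfloor\kappa T/20\rfloor$.

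(B1). $\tau_{j+1}-\tau_j\ge\kappa T$ for $0\le j\le q$, and $\|\Delta_{\tau_j}\|^2\ge n\delta^2$ for $1\le j\le q$.

(B2). For all matrices $A_1,\dots,A_T$,
$$\mathrm E\exp\Big(\sum_t\langle A_t,\varepsilon_t\rangle\Big)\le\exp\Big(\frac{\sigma^2}2\sum_t\|A_t\|^2\Big).$$
For every $t$, $(\varepsilon_s)_{s\le t}$ is independent of $(\varepsilon_s)_{s>t+\ell}$.

The spacing in (B1) is a finite-sample form of condition (C3) of Zhong and Li. For independent Gaussian subjects, (B2) says that the $pT\times pT$ covariance matrix has eigenvalues at most $\sigma^2$ and vanishes beyond lag $\ell$. The covariance is otherwise arbitrary and need not be stationary.

For an integer $h\ge1$, we call an estimator $\hat{\mathbb S}$ *$h$-accurate* if it has $q$ elements and $|\hat\tau_j-\tau_j|<h$ for all $j$. Thus $1$-accuracy means $\hat{\mathbb S}=\mathbb S$.

### 2.2. The Lower Bound

Let $K=\lfloor G/2\rfloor$ and $a^2=\mathcal E/(np)$. Draw independently vectors $\theta_1,\dots,\theta_K$ uniform on $\{-a,a\}^p$, indices $z_1,\dots,z_n$ uniform on $\{1,\dots,K\}$, and uniform signs $s_1,\dots,s_n$. Let $M$ have rows $M_i=s_i\theta_{z_i}$, and set
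$$X_t=\sigma T^{-1/2}M\,\mathbf 1\{t>\tau\}+\varepsilon_t,\tag{2.1}$$
with independent $\mathrm N(0,\sigma^2)$ errors. This model has $2K\le G$ equally likely groups, each with a jump of norm $\delta$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $G\ge2$, $1\le h\le cT$ and $\mathcal E\le c\Psi$. For every estimator there is $\tau\in[T/4,3T/4]$ such that, under (2.1), the estimator is $h$-accurate with probability at most $\epsilon$.*

By averaging, the conclusion also holds for some fixed means and labels satisfying (B1). White noise satisfies (B2), as well as the dependence conditions of Zhong and Li.

## 3. Change-point Identification at the Optimal Rate

### 3.1. The Procedure

Like Wang and Samworth (2018), we estimate a direction from one part of the data and scan the projection of another part. Like Chen and Qin (2010), we use products of independent observations to avoid estimating the covariance.

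Divide the data by $\sigma$. Let $\bar X_k$ be the average of $X_t$ over the block $(k-1)\ell<t\le k\ell$. For integers $15\le k\le T/\ell-15$ and $1\le r\le15$, define
$$Y(k,r)=\sqrt{\ell/2}\,(\bar X_{k+r}-\bar X_{k+1-r}).$$

**Step 1 (screening).** Flag $k$ if $\langle Y(k,2),Y(k,4)\rangle>C_0\sqrt{np}$. Retain a flagged $k$ if none of $k-8,\dots,k-1$ is flagged. Carry out Steps 2–4 for each retained $k$, with $Y_r=Y(k,7+2r)$ for $r=0,\dots,4$.

**Step 2 (candidate directions).** Let $P_V$ denote orthogonal projection on a subspace $V\subset\mathbb R^{n\times p}$. For a family $\mathcal V$ of subspaces, put
$$\hat V=\arg\max_{V\in\mathcal V}\langle P_VY_1,Y_2\rangle,\qquad U(\mathcal V)=P_{\hat V}Y_3/\|P_{\hat V}Y_3\|.\tag{3.1}$$
Ties are broken by a fixed rule, and $0/0$ is read as a fixed unit matrix. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^p$ with at most $5^p$ points. For $2\le g\le n$ and $1\le L\le g$, we use the following families.

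- $\mathcal V_1$ consists of $\mathbb R^{n\times p}$ alone.
- $\mathcal V_g$ has one subspace for each assignment of the subjects to $g$ classes. It consists of the matrices whose rows agree within each class.
- $\mathcal V_{g,L}$ has one subspace for each $(u_1,\dots,u_g)\in\mathcal N^g$. The *list* of subject $i$ is the set of $L$ indices $j$ with the largest scores $\langle Y_{0i},u_j\rangle$, where $Y_{0i}$ is row $i$ of $Y_0$. The subspace consists of the matrices whose $i$th row lies in the span of the $u_j$ on this list, for every $i$.

**Step 3 (choice of direction).** Number the directions (3.1) as $U_1,U_2,\dots$ in increasing order of $g$, starting with $U_1=U(\mathcal V_1)$. Let $U$ be the one that maximizes $\langle U_j,Y_4\rangle-2\sqrt{\log j}$.

**Step 4 (scan).** On the window $(k-5)\ell<t\le(k+5)\ell$, put $y_t=\langle U,X_t\rangle$. Let $\bar y$ be the average of $y_t$ over the first and last blocks of the window. Add to $\hat{\mathbb S}$ the time $t$ in the window that minimizes $\sum_{(k-5)\ell<s\le t}(y_s-\bar y)$.

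### 3.2. Rate of Convergence

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are constants $C_0$ and $C$, depending only on $\epsilon$ and $\kappa$, with the following property. Assume (1.1), (B1), (B2), $G\ge2$ and $T\ge20/\kappa$. If $1\le h\le T$ and $\mathcal E\ge C\Psi$, then $\hat{\mathbb S}$ is $h$-accurate with probability at least $1-\epsilon$.*

The procedure does not use $G$, $h$, $\delta$ or $q$. We draw three consequences of Theorems 1 and 2, taking $\sigma=1$.

First, suppose that $G\le n\le p$. The inequality $\log(1+\sqrt{Gx})\le\frac12\log G+\sqrt x$ shows that the last term of (1.2) is at most a constant times the preceding one. Hence
$$\Psi\asymp N+\sqrt{GpN}+\sqrt{np\min(N,\,G\log G)}.\tag{3.2}$$
Solving for $h$, the smallest attainable $h$ has the order of $\max(1,h^*)$, where
$$h^*=\begin{cases}\dfrac{p}{nT\delta^4},&C\sqrt{np}\le\mathcal E\le c\sqrt{npG\log G},\\[2ex]\dfrac1{n\delta^2}+\dfrac{Gp}{n^2T\delta^4},&\mathcal E\ge C\sqrt{npG\log G}.\end{cases}$$
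Between the two ranges the signal changes by a constant factor, while $h^*$ falls from order $T/(G\log G)$ to order $T/(n\log G)$.

Second, consider exact identification under white noise. For one group, Theorem 4 of Zhong and Li guarantees it when
$$n\delta^2\gg T\log T+\sqrt{pT\log T}.$$
If $n\le\min(p,T)$ and $G$ is bounded, Theorem 2 needs only that $n\delta^2$ exceed a large multiple of $1+\sqrt{p/T}$. This is smaller by a factor of order at least $T\sqrt{\log T}$, and it allows the group changes to cancel. The order cannot be lowered, even for one group; see the end of Appendix A.1.

Third, the last term of (1.2) can determine the rate when $n>p$. Take $p=G^2$, $n=G^4$ and $N=LG^3$ with $2\le L\le G$. Then $\Psi\asymp n\log L$. In this range the optimal error decreases exponentially in the energy $T\delta^2$ of a single subject.

## 4. Identification in Polynomial Time

Step 2 is an exhaustive search. A fast version keeps $U_1$ and replaces the other directions by $U_g=\hat P_gY_3/\|\hat P_gY_3\|$ for $2\le g\le n$. Here $\hat P_g$ projects $\mathbb R^n$ on the eigenvectors for the $g$ largest eigenvalues of $Y_1Y_2^\top+Y_2Y_1^\top$. This version uses only the fact that the jump has rank at most $G$.

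**Theorem 3.** *If $2\le G\le n\le p$, Theorem 2 holds for the fast version with $\Psi$ replaced by*
$$\Psi^\circ=N+\sqrt{GpN}+\sqrt{np\min(N,\,G^2)}.$$

By Theorem 1 and (3.2), every estimator needs the first two terms of $\Psi^\circ$. The next theorem addresses the third term when $G^2\le n\le p$.

**Theorem 4.** *Let $G\ge2$, $1\le h\le T/8$, $D\ge1$ and $\epsilon\in(0,1)$. In (2.1), let $\tau$ be independent of everything else and uniform on the two points $\lceil T/4\rceil$ and $\lceil T/4\rceil+2h$. If*
$$\mathcal E^2\le\frac{\epsilon}{72D^{22}}\,np\min(N,G^2,n,p),$$
*then every polynomial $f$ of degree at most $D$ in the $npT$ observations satisfies $\mathrm E(f-\tau)^2\ge(1-\epsilon)\mathrm{Var}(\tau)$.*

For example, let $n=p=T=G^2\to\infty$ and $\mathcal E=nG^{3/4}$. Step 1 detects the change in linear time, and exhaustive search identifies it exactly. Yet in estimating which of two dates is correct, polynomials of degree $n^{1/100}$ do asymptotically no better than a constant.

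## 5. Discussion

Formula (1.2) gives the price of unknown group membership in all five parameters $n,p,T,G,h$, with no logarithmic gap. Some limitations remain. The upper bounds use a known noise bound $\sigma$ and spacing $\kappa$. They also use (B2), which does not follow from the moment and trace conditions of Zhong and Li. We do not treat a growing number of change-points or sharp constants. Theorem 4 is a statement about polynomials: it is evidence, not proof, of a barrier for all efficient algorithms.

## Appendix: Technical Details

Throughout, $\sigma=1$. The constant $C$ may change from line to line.

### A.1. Proof of Theorem 1

Let $Z$ be a standard Gaussian matrix and $Y=M+Z$. Let $I$ be the Kullback–Leibler divergence of the law of $Y$ from that of $Z$. By convexity, $I\le\mathcal E/2$.

**Lemma 1.** *Let $J=\lceil2/\epsilon\rceil$. If $N\ge16J$ and $I\le\epsilon^2N/(16J)$, the conclusion of Theorem 1 holds.*

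*Proof.* Let $Q_\tau$ be the law of the data (2.1) for $0\le\tau\le T$, and put $F(\tau)=\mathrm{KL}(Q_\tau\|Q_T)$. Then $F(T)=0$, and $F(0)=I$ by sufficiency. For $\tau<\tau'$, the density $dQ_{\tau'}/dQ_T$ depends only on $(X_t)_{t>\tau'}$. These observations have the same law under $Q_\tau$ and $Q_{\tau'}$. Therefore
$$\mathrm{KL}(Q_\tau\|Q_{\tau'})=F(\tau)-F(\tau'),$$
and in particular $F$ is nonincreasing.

The interval $[T/4,3T/4]$ contains at least $N/(8J)$ disjoint runs of $2Jh$ consecutive integers. On one of them, $F$ decreases by at most $8JI/N$. Choose dates $t_1<\dots<t_J$ in this run, spaced $2h$ apart. The events that the estimator is $h$-accurate for $\{t_j\}$ are disjoint. Comparing each $Q_{t_j}$ with $Q_{t_J}$ by Pinsker's inequality bounds the average probability of success by $1/J+\sqrt{4JI/N}\le\epsilon$. ∎

It remains to bound $I$. Write
$$\rho=pa^2=\mathcal E/n,\qquad\lambda=pa^4=\rho^2/p,\qquad m=n/K,\qquad B\sim\mathrm{Bin}(n,1/K).$$
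Since $B^2\le Ce^{B/2}$ and $\mathrm Ee^B\le e^{2m}$,
$$\mathrm E[B^2\mathbf 1\{B>8m\}]\le Ce^{-4m}\mathrm Ee^B\le Ce^{-2m}.\tag{A.1}$$

Let $\xi$ be a bounded random vector, $\xi'$ an independent copy, and $Z$ an independent standard Gaussian vector. The likelihood ratio of $\xi+Z$ to $Z$ is $\Lambda(y)=\mathrm E_{\xi'}\exp(\langle\xi',y\rangle-\|\xi'\|^2/2)$. Jensen's inequality, applied to $Z$ alone, gives
$$\mathrm{KL}(\xi+Z\,\|\,Z)=\mathrm E\log\Lambda(\xi+Z)\le\mathrm E_\xi\log\mathrm E_{\xi'}e^{\langle\xi,\xi'\rangle}.\tag{A.2}$$

Our first bound reveals the labels of the preceding subjects.

**Lemma 2.** *We have*
$$I\le\frac{n\lambda}2+n\,\mathrm E\log\Big(1+\frac{\min(e^{2\lambda B},\cosh\rho)-1}K\Big).\tag{A.3}$$
*In particular,*
$$I\le n\lambda/2+\min\{2n\lambda m,\ m(\cosh\rho-1)\}.\tag{A.4}$$

*Proof.* Let $\mathcal F_i$ be generated by the rows $Y_j$ and the labels $(z_j,s_j)$ with $j<i$. By the chain rule and convexity, $I\le\sum_iI_i$, where $I_i$ is the expected divergence of the law of $Y_i$ given $\mathcal F_i$ from $\mathrm N(0,I_p)$.

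Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal F_i$, and let $z'$ be a fresh uniform index. Apply (A.2) conditionally on $\mathcal F_i$, average over the fresh sign, and use Jensen's inequality again. This gives
$$I_i\le\mathrm E\log\mathrm E\big[\cosh\langle\theta_{z_i},\theta'_{z'}\rangle\,\big|\,(z_j,s_j)_{j\le i}\big].$$
Given these labels, the pairs of corresponding entries of $\theta$ and $\theta'$ are independent of one another. If $z'\ne z_i$, the inner expectation is $\alpha=\cosh^p(a^2)$, and $1\le\alpha\le e^{\lambda/2}$.

Suppose that $z'=z_i$. Put $B_i=\#\{j<i:z_j=z_i\}$ and $\gamma=a^2B_i$. The correlation of corresponding entries is the mean square of the posterior mean of their sign. With $\zeta$ standard normal, it equals
$$r=\mathrm E_\zeta\tanh^2(\gamma+\sqrt\gamma\,\zeta)\le\min(1,\gamma+\gamma^2)\le2\gamma.$$
The inner expectation is therefore at most $(\cosh a^2+r\sinh a^2)^p\le\alpha e^{2\lambda B_i}$. It is also at most $\cosh\rho\le\alpha\cosh\rho$.

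Averaging over $z'$ proves (A.3), because $B_i$ is stochastically smaller than $B$. The inequalities $\log\{1+(y-1)/K\}\le\min\{\log y,(y-1)/K\}$ for $y\ge1$ then give (A.4). ∎

The next lemma is the main step. It shows that, below the clustering threshold, the first term of (A.4) suffices up to a constant.

**Lemma 3.** *Let $c_1=1/128$. If either*
$$\text{(i) }\ \lambda m\le c_1\log(2K)\qquad\text{or}\qquad\text{(ii) }\ \rho\le c_1\log(1+K\sqrt{p/n}),$$
*then $I\le Cn\lambda$ for an absolute constant $C$.*

*Proof.* **Case 1: $m>\log(2K)$ and $\lambda\le1$.** Fix $M$, and let $M'$ be an independent copy with indices $z_i'$. For a set $A$ of subjects, put
$$f(A)=\mathrm E_{\vartheta}\prod_{i\in A}\cosh\langle M_i,\vartheta\rangle,$$
where $\vartheta$ is uniform on $\{-a,a\}^p$. This function is positive and increasing in $A$, and
$$\mathrm E_{M'}e^{\langle M,M'\rangle}=\mathrm E_{z'}\prod_{l=1}^Kf(\{i:z_i'=l\}).$$
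The indicators $\mathbf 1\{z_i'=l\}$ form independent multinomial vectors, so they are negatively associated. For nonnegative increasing functions of disjoint sets of such variables, the expected product is at most the product of the expectations (Joag-Dev and Proschan, 1983). Thus
$$\mathrm E_{M'}e^{\langle M,M'\rangle}\le\Big\{\mathrm E_\vartheta\prod_{i=1}^n\Big(1+\frac{\cosh\langle\theta_{z_i},\vartheta\rangle-1}K\Big)\Big\}^K.$$

Insert this in (A.2). By Jensen's inequality, move the expectation over $\theta$ inside the logarithm, leaving that over $z$ outside. Given $\vartheta$, the variables $\langle\theta_k,\vartheta\rangle$ are independent copies of $S$, where $S$ is $a^2$ times a sum of $p$ independent signs. Each index occurs among $z_1,\dots,z_n$ a number of times distributed as $B$. We obtain
$$I\le K^2\,\mathrm E\psi(B),\qquad\psi(b)=\log\mathrm E(1+x)^b,\qquad x=\frac{\cosh S-1}K.\tag{A.5}$$
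We have $|S|\le\rho$, and the even moments of $S$ are at most those of $\mathrm N(0,\lambda)$. Consequently $\psi(b)\le\log\mathrm E\cosh(bS)\le\lambda b^2/2$ for all integers $b\ge0$. Since $\lambda\le1$, expanding in powers of $S$ also gives $\mathrm Ex^2\le C\lambda^2/K^2$.

We claim that
$$\log(1+x)\le\nu S^2,\qquad\nu=\min\Big\{\frac2{\log(2K)},\ \frac{\cosh\rho-1}{K\rho^2}\Big\}.$$
For the first bound, use $\log(1+x)\le|S|$ when $|S|\ge\frac12\log(2K)$. Otherwise use $x\le S^2e^{|S|}/(2K)\le S^2/\sqrt{2K}$. The second bound holds because $(\cosh v-1)/v^2$ increases with $|v|$.

Under (i), $m\nu\lambda\le2c_1$. Under (ii), concavity gives $e^\rho-1\le c_1K\sqrt{p/n}$. Since $\cosh\rho-1\le(e^\rho-1)^2/2$, we then have $m\nu\lambda\le c_1^2/2$. In both cases $m\nu\lambda\le1/64$. For $b\le8m$ it follows that
$$\mathrm E(1+x)^{2b}\le\mathrm Ee^{2b\nu S^2}\le(1-4b\nu\lambda)^{-1/2}\le\sqrt2.$$
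For these $b$, the Cauchy–Schwarz inequality gives
$$\psi(b)\le\mathrm E(1+x)^b-1\le b\,\mathrm E[x(1+x)^b]\le Cb\lambda/K.$$
By (A.1) and (A.5), $I\le Cn\lambda+C\lambda K^2e^{-2m}\le Cn\lambda$.

**Case 2: Case 1 fails and (i) holds.** Then $m\le\log(2K)$, since otherwise (i) would give $\lambda\le1$. In (A.3) use
$$\log\{1+(e^y-1)/K\}\le y\min(1,e^y/K),\qquad y\ge0.$$
On $\{B\le8m\}$ we have $e^{2\lambda B}\le\sqrt{2K}$. Hence, by (A.1),
$$I\le n\lambda\big(1/2+2m\sqrt{2/K}+C\big)\le Cn\lambda.$$

**Case 3: Case 1 and (i) both fail.** Then $\lambda>c_1$ and (ii) holds. If $p\ge n$, Bernoulli's inequality and (ii) give $\rho\le c_1\sqrt{p/n}\log(2K)$. Then $\lambda m\le c_1^2\log^2(2K)/K$, which implies (i), a contradiction. Thus $p<n$, and (ii) gives $\cosh\rho\le1+K$. By (A.4), $I\le n\lambda/2+n\le Cn\lambda$. ∎

We now prove the theorem. If $\mathcal E\le2cN$, then $I\le cN$. Otherwise $\mathcal E$ is at most $2c$ times the minimum in (1.2). The first entry of the minimum gives $n\lambda=\mathcal E^2/(np)\le4c^2N$. The second, by subadditivity, shows that $\mathcal E$ is at most $8c$ times one of
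$$\sqrt{GpN},\qquad n\log(1+\sqrt{GN/n}),\qquad\sqrt{npG\log G},\qquad n\log(1+G\sqrt{p/n}).$$
Since $G\le3K$, for $c\le1/8$ these four possibilities give, respectively,
$$n\lambda m\le192c^2N,\qquad m(\cosh\rho-1)\le96c^2N,$$
$$\lambda m\le384c^2\log(2K),\qquad\rho\le24c\log(1+K\sqrt{p/n}).$$
Apply (A.4) in the first two cases. For small $c$, Lemma 3 applies in the last two. In every case $I\le CcN$, and Lemma 1 completes the proof. ∎

For one group, take $M_i=\theta_1$ for all $i$. Convexity and (A.2) give $I\le\min\{\mathcal E/2,\mathcal E^2/(2p)\}$. Lemma 1 uses no other feature of the prior, so the order $N+\sqrt{pN}$ is necessary. Taking $N=T$ proves the assertion in Section 3.2.

### A.2. Proof of Theorem 2

Fix $\eta>0$. "With high probability" means with probability at least $1-\eta$, and constants may depend on $\eta$. There are at most $40/\kappa$ indices $k$, and we use a bounded number of such events for each. It therefore suffices to take $\eta$ to be a small multiple of $\epsilon\kappa$.

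Call $Z$ *sub-Gaussian* if $\mathrm Ee^{\langle A,Z\rangle}\le e^{\|A\|^2/2}$ for all $A$. By (B2), the noise in each $Y(k,r)$ is sub-Gaussian, and stretches of time separated by whole blocks are mutually independent.

Let $Z,Z'$ be independent and sub-Gaussian, and let $P$ be an orthogonal projection of rank at most $d$. Then $\mathrm E\|PZ\|^2\le d$. With $\Gamma$ standard Gaussian and $|s|\le1/2$,
$$\mathrm Ee^{s\langle PZ,Z'\rangle}\le\mathrm Ee^{s^2\|PZ\|^2/2}=\mathrm Ee^{s\langle Z,P\Gamma\rangle}\le(1-s^2)^{-d/2}\le e^{s^2d}.$$
Chernoff's bound gives
$$\mathrm P\{|\langle PZ,Z'\rangle|>2\sqrt{du}+4u\}\le2e^{-u},\qquad u>0.\tag{A.6}$$

**Lemma 4.** *Let $Y_r=M+Z_r$ for $r=1,2,3$, with $M$ fixed and the $Z_r$ independent and sub-Gaussian. Put $W=\|M\|^2$. Let $H\ge1$, and let $\mathcal V$ be a fixed family of at most $e^H$ subspaces of dimension at most $d$, with $\max_V\|P_VM\|^2\ge W/16$. For every $A>0$ there is $C_A$, depending only on $A$ and $\eta$, such that*
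$$W\ge C_A\{N+H+\sqrt{d(N+H)}\}\tag{A.7}$$
*implies $\langle U(\mathcal V),M\rangle\ge A\sqrt{N+H}$ with high probability.*

*Proof.* Use (A.6), the sub-Gaussian tail bound and a union bound. With probability at least $1-\eta/2$,
$$\max_V\big|\langle P_VY_1,Y_2\rangle-\|P_VM\|^2\big|\le C(\sqrt{WH}+\sqrt{dH}+H)\le W/64.\tag{A.8}$$
On this event $\|P_{\hat V}M\|^2\ge W/32$. The noise $Z_3$ is independent of $\hat V$. Outside a further event of probability $\eta/2$, we therefore have
$$\langle P_{\hat V}Y_3,M\rangle\ge W/32-C\sqrt W\ge W/64,\qquad\|P_{\hat V}Y_3\|\le\sqrt W+C\sqrt d.$$
Thus $\langle U(\mathcal V),M\rangle\ge C^{-1}\min(\sqrt W,W/\sqrt d)$, and (A.7) gives the result. ∎

**Lemma 5.** *Let $Y_0=M+Z_0$, where $M\ne0$ has at most $G$ distinct rows and $Z_0$ is sub-Gaussian. With probability at least $1-4(G/L)e^{-W/(256n)}$, some $V\in\mathcal V_{G,L}$ satisfies $\|P_VM\|^2\ge W/16$. If $L=G$, this always holds.*

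*Proof.* Let $g_i$ label the distinct rows, and put $r_i=\|M_i\|$. Choose $u_1,\dots,u_G\in\mathcal N$ with $\langle M_i,u_{g_i}\rangle\ge7r_i/8$ for all $i$. Let $V$ be the corresponding subspace. The case $L=G$ is immediate.

Call row $i$ *good* if $\langle Z_{0i},u_{g_i}\rangle\ge-r_i/8$ and fewer than $L$ indices $j$ have $\langle Z_{0i},u_j\rangle>r_i/4$. The list of a good row either contains $g_i$ or consists of $L$ indices with scores at least $3r_i/4$. In the second case, one of these indices has noise at most $r_i/4$. In either case the list contains $j$ with $\langle M_i,u_j\rangle\ge r_i/2$. So a good row contributes at least $r_i^2/4$ to $\|P_VM\|^2$.

The rows with $r_i^2\ge W/(2n)$ have total squared norm at least $W/2$. Markov's inequality, applied to the number of indices with large noise, shows that such a row fails to be good with probability at most
$$e^{-r_i^2/128}+(G/L)e^{-r_i^2/32}\le2(G/L)e^{-W/(256n)}.$$
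By Markov's inequality again, with the stated probability the good rows among them have total squared norm at least $W/4$. ∎

*Screening.* For a change-point $\tau$, put $M=\sqrt{\ell/2}\,\Delta_\tau$. Then $W\ge\kappa\mathcal E/80$. We may thus assume $W\ge C_1\Psi$, with $C_1$ as large as needed. Note that $\Psi\ge\sqrt{np}$.

If no change-point satisfies $|\tau-k\ell|<4\ell$, both contrasts in Step 1 have mean zero. By (A.6), for a suitable $C_0$, this $k$ is not flagged with high probability. If $k\ell$ is the multiple of $\ell$ nearest to $\tau$, both contrasts have mean $M$. With high probability their inner product is at least $W-C\sqrt W-C\sqrt{np}$, so $k$ is flagged.

Change-points are at least $20\ell$ apart. On these events, Step 1 therefore retains exactly one $k$ for each $\tau$, with $|\tau-k\ell|<4\ell$, and no others. By a union bound, it suffices to analyze Steps 2–4 for a fixed such $k$. The matrices $Y_0,\dots,Y_4$ then have mean $M$. They are independent of one another and of the window in Step 4.

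*Existence of a good direction.* Let $x=(N+Gp)/n$. We verify the assumptions of Lemma 4 for one of the families.

(a) Suppose that the minimum in (1.2) equals $\sqrt{npN}$, as it does when $G\ge n$. Use $\mathcal V_1$, with $H=1$ and $d=np$. The expression in braces in (A.7) is at most $2\Psi$.

(b) Suppose that (a) fails and $x\ge1$. Use $\mathcal V_G$, with $H=n\log G$ and $d=Gp$. One of its subspaces contains $M$. Since $H\le2n\log(1+\sqrt{Gx})$, the expression in braces is at most $2\Psi$.

(c) Suppose that (a) fails and $x<1$. Use $\mathcal V_{G,L}$, with $L=\min(G,\lceil1/x\rceil)$, $H=2Gp$ and $d=nL$. Then $N+H\le2nx$ and $Lx\le\min(Gx,2)$. The expression in braces is at most
$$4n\sqrt{\min(Gx,2)}\le Cn\log(1+\sqrt{Gx})\le C\Psi.$$
If $L<G$, then $1<G/L\le Gx$ and $W/n\ge(C_1/2)\log(1+Gx)$. The failure probability in Lemma 5 is thus at most $4\cdot2^{1-C_1/512}$, which is below $\eta$ for large $C_1$. We apply Lemma 4 conditionally on $Y_0$.

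In each case, with high probability one candidate satisfies $\langle U_{j_0},M\rangle\ge A\sqrt{N+H}$. We have $j_0=1$ in case (a), and $j_0\le1+\sum_{g=2}^G(g+1)\le G^2$ otherwise. Hence $\log j_0\le2H$.

*Choice of direction.* The noise $Z_4$ in $Y_4$ is independent of all the candidates. Since $\sum j^{-2}<\infty$, with high probability $|\langle U_j,Z_4\rangle|\le2\sqrt{\log j}+C$ for all $j$. For large $A$ it follows that
$$\langle U,M\rangle\ge\langle U_{j_0},M\rangle-4\sqrt{\log j_0}-2C\ge A\sqrt N/2.$$

*Scan.* Condition on $U$. The series $y_t$ has a positive jump $b=\sqrt{2/\ell}\,\langle U,M\rangle$, with $b^2\min(h,\ell)\ge A^2/2$. For large $A$, with high probability $\bar y$ lies within $b/4$ of the midpoint of the two levels. On this event, moving $j$ steps away from $\tau$ raises the criterion by at least $jb/4-|S_j|$, where $S_j$ is the sum of the $j$ intervening errors.

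Set the errors outside the window to zero. By (B2), any sum of $j$ consecutive errors has $L^4$ norm at most $C\sqrt j$. Decomposing into dyadic intervals gives
$$\Big\|\max_{j\le2^r}|S_j|\Big\|_{L^4}\le C\sum_{i=0}^r2^{(r-i)/4}2^{i/2}\le C2^{r/2}.$$
Apply Markov's inequality on each range $2^ih\le j<2^{i+1}h$ and sum over $i$. On either side of $\tau$,
$$\mathrm P\{|S_j|\ge jb/4\text{ for some }j\ge h\}\le C(hb^2)^{-2}\le CA^{-4}.$$
Choosing first $A$ and then $C_1$ large proves the theorem. ∎

### A.3. Proof of Theorem 3

Only the existence of a good direction needs a new argument. If $N\le G^2$, use $U_1$ as in case (a).

Otherwise, note that $U_G$ is the direction (3.1) for the subspaces $\{PA:A\in\mathbb R^{n\times p}\}$, where $P$ runs over the orthogonal projections of rank $G$ in $\mathbb R^n$. These subspaces have dimension $d=Gp$, and one of them contains $M$. We show that (A.8) holds with $H=nG$.

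Let $\Pi$ project $\mathbb R^p$ on the row space of $M$. With high probability, for all $P$,
$$|\langle PM,Z_1+Z_2\rangle|\le\sqrt W\,\|(Z_1+Z_2)\Pi\|\le C\sqrt{WnG}.$$
For unit vectors $u,v\in\mathbb R^n$, the vectors $Z_1^\top u$ and $Z_2^\top v$ are independent and sub-Gaussian in $\mathbb R^p$. Apply (A.6) over two $1/4$-nets of size at most $9^n$. With high probability, for all $P$,
$$|\langle PZ_1,Z_2\rangle|\le G\|Z_1Z_2^\top\|_{\rm op}\le CG(\sqrt{np}+n)=C(\sqrt{dH}+H).$$
This proves (A.8), and the rest of the proof of Lemma 4 is unchanged. Since $n\le p$ and $N>G^2$, the expression in braces in (A.7) is at most $2\Psi^\circ$. ∎

### A.4. Proof of Theorem 4

We use Theorem 2.2 of Schramm and Wein (2022), in its cumulant form. Suppose that $X_e=\mu_e+Z_e$, where $(\omega,\mu)$ is bounded and $Z$ is independent standard Gaussian noise. Then every polynomial $f$ of degree at most $D$ satisfies
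$$\mathrm{Var}(\omega)-\mathrm E(f-\omega)^2\le\sum_{d=1}^D\frac1{d!}\sum_{e_1,\dots,e_d}\mathrm{cum}(\omega,\mu_{e_1},\dots,\mu_{e_d})^2.\tag{A.9}$$
The graph count below adapts the one that Even, Giraud and Verzelen (2024) use for clustering.

Let $\omega$ indicate the earlier date, so that $\tau$ is an affine function of $\omega$. For $e=(i,j,t)$, we have $\mu_e=T^{-1/2}s_i\theta_{z_i,j}\mathbf 1\{t>\tau\}$. The indicator depends on $\omega$ at exactly $2h$ times, which we call *disputed*. Put $R=\min(N,K^2,n,p)$ and $\beta=\mathcal E^2/(npR)$.

Regard $(e_1,\dots,e_d)$ as a bipartite multigraph whose edges join subjects to coordinates. Let it have $u$ subjects, $v$ coordinates and $r$ connected components. A nonzero cumulant requires two things.

- Every vertex has even degree, because changing the sign of a row or column of $M$ preserves its law. Hence $d=2k$ and $u,v,r\le k$.
- Every component has an edge at a disputed time. Otherwise its variables are independent of $\omega$ and of the remaining variables.

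For a set $F$ of edges, let $\mathrm{rk}(F)$ be its number of vertices minus its number of components. Given the $z_i$, the product $\prod_{e\in F}\mu_e$ has mean zero unless every pair $(z_i,j)$ occurs an even number of times in $F$. The same holds with an extra factor $\omega$.

On this evenness event, merge the subjects with equal $z_i$ within each component of $F$. The merged graph has at most $|F|/2$ distinct edges, and so has rank at most $|F|/2$. Each merger lowers the rank by one. The number $w$ of mergers therefore satisfies $w\ge\mathrm{rk}(F)-|F|/2$. There are at most $d^{|F|}$ merging patterns, and one with $w$ mergers has probability at most $K^{-w}\le R^{-w/2}$. The moment is thus bounded in absolute value by
$$(da/\sqrt T)^{|F|}R^{-\{\mathrm{rk}(F)-|F|/2\}/2}.$$

The cumulant is a combination of products of these moments over partitions. Its coefficients have absolute sum at most $(d+1)^{d+1}\le d^{3d}$. Rank is subadditive, and the whole graph has rank $u+v-r$. Therefore
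$$\mathrm{cum}^2\le d^{8d}(a^2/T)^dR^{k+r-u-v}.$$

There are at most $d^{2d}$ patterns of coincidences among the subjects and among the coordinates. Each has at most $n^up^v$ labelings. It also has at most $T^d(2d/N)^r\le T^dd^dN^{-r}$ assignments of times with a disputed edge in every component. Since $a^4=\beta R/(np)$, one pattern contributes at most
$$d^{9d}\beta^k(R/n)^{k-u}(R/p)^{k-v}(R/N)^r\le d^{9d}\beta^k.$$
The right side of (A.9) is therefore at most $\sum_{k\ge1}(D^{22}\beta)^k$. As $G\le3K$, the hypothesis gives $D^{22}\beta\le\epsilon/8$. The sum is then at most $\epsilon/4=\epsilon\,\mathrm{Var}(\omega)$. ∎
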